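# ATTAINABILITY SETS OF A LINEAR SYSTEM WITH ONE SWITCHING HYPERPLANE

Claude

*Autonomous unpublished manuscript*

The attainability sets are described for systems that are linear on each side of one hyperplane, have convex compact sets of initial states and control values, and admit exactly one solution for each initial state and control. When the dimension of the phase space is not restricted, these sets are precisely the locally connected continua. All such continua in $R^d$ are produced by one pair of integer matrices of higher order. Moreover, the time-one map of this one system reproduces exactly any continuous map of the $d$-dimensional cube into $R^d$, on a suitable affine copy of the cube. The trajectories involved do not slide, and their crossings are transversal and accumulate only at the final instant.

**1. Statement of the problem.** On the interval $0\le t\le1$ we consider the system

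$$\dot x=\begin{cases}A^-x+B(t)u,& c'x<0\\ A^+x+B(t)u,& c'x>0\end{cases}\qquad x\in R^N,\quad x(0)\in \Omega,\quad u\in U \tag{1.1}$$

The matrices $A^\pm$ and the vector $c\ne0$ are constant, $B(t)$ is continuous, $\Omega$ and $U$ are nonempty convex compact sets, and the controls are measurable. Solutions are taken in Filippov's sense /2/. They are the absolutely continuous functions with

$$\dot x=(\alpha A^++(1-\alpha)A^-)x+Bu \tag{1.2}$$

where the measurable function $\alpha(t)\in[0,1]$ equals 1 for $c'x>0$ and 0 for $c'x<0$.

The *attainability set* consists of the points $x(1)$ of all solutions. We call the system *determinate* if each $x(0)\in\Omega$ and each control generate exactly one solution on $[0,1]$. For $B=0$, a contact with the hyperplane is a *transversal crossing* if $c'A^-x$ and $c'A^+x$ are nonzero and of one sign.

For $A^+=A^-$ the attainability set is convex, and the linear theory of optimal control rests on this fact. Ashchepkov /1/, having derived optimality conditions for discontinuous systems, ends with an example showing that piecewise linearity does not preserve convexity. We ask which properties of the attainability set it does preserve.

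A *Peano continuum* is a nonempty compact, connected, locally connected metric space. By the Hahn–Mazurkiewicz theorem /3/, a metric space is a Peano continuum if and only if it is a continuous image of $[0,1]$.

**2. Description of the attainability sets. Theorem 1.** *For every $d$ there are a number $N$, nilpotent integer $N\times N$ matrices $A^\pm$ and an integer vector $c$ with the following property. For any continuous $\varphi:[0,1]^d\to R^d$ one can find an injective affine map $x^0:[0,1]^d\to R^N$ and a point $p\in R^{N-d}$ such that, for $B=0$ and every $s\in[0,1]^d$:*

*1) system (1.1) has exactly one solution on $[0,1]$ with $x(0)=x^0(s)$;*

*2) its contacts with the hyperplane for $t<1$ are transversal crossings, which accumulate only at $t=1$;*

*3) $x(1)=(\varphi(s),p)$.*

**Theorem 2.** *For a set $K\subset R^d$ the following are equivalent:*

*1) $K$ is a Peano continuum;*

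*2) for some $N$ and $p\in R^{N-d}$, the set $K\times\{p\}$ is the attainability set of a determinate system (1.1);*

*3) statement 2) holds with the $A^\pm,c$ of Theorem 1, with $B=0$ and with a segment as $\Omega$;*

*4) statement 2) holds with the $A^\pm,c$ of Theorem 1, with a single initial state, $U=[-1,1]$ and a suitable $B(t)$.*

**Notes. 1°.** Theorem 2 concerns the whole attainability set. No projection, section or terminal constraint is involved.

**2°.** If all contacts on the closed interval $[0,1]$ are transversal crossings, then $x(1)$ is a locally Lipschitz function of $x(0)$. A degenerate contact is therefore unavoidable in Theorem 1. Just one is used, at $t=1$.

**3°.** The number $N$ is very large and is not estimated. Uniqueness is asserted only for solutions starting on the cube, and no stability under perturbation of the data is claimed. Systems that are not determinate are not classified here.

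Theorem 1 is proved in Sects. 4–7. A real number contained in the initial state serves as an infinite program for a reversible computation. The steps of the computation are written into the switching times of a chain of integrators, and one polynomial is found that forces all these switchings. The program also controls the time scale: it computes on very short intervals and then returns to a longer one to move the state. Theorem 2 is deduced in Sect. 8.

**3. Discussion of the results.** In the example of /1/ the surface is a parabola, and the attainability set is given as a square together with an isolated point. (If waiting on the surface is admitted, as /2/ allows, a segment joins this point to the square.) That effect comes from loss of uniqueness at a tangency. Theorem 2 shows that even under uniqueness linearity guarantees nothing beyond compactness, connectedness and local connectedness.

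Examples of analytic systems with non-subanalytic attainability sets are given in /4/. Many continua are known to be sections of integral funnels /5/, but there the right-hand side is a continuous function built to fit the set. In Theorem 1 the equations are linear and are fixed in advance.

The results closest to Theorem 1 are those on universal differential equations. Rubel /6/ found an implicit algebraic equation whose solutions approximate every continuous function of time. Bournez and Pouly /7/ achieved this with a fixed polynomial system having unique solutions. In /8/ every computable function on a segment is obtained from a polynomial system as a limit for $t\to\infty$. Theorem 1 gives exact equality, at a finite time, for all continuous maps, and its only nonlinearity is the sign of one linear form. No locally Lipschitz system can do this.

Infinitely many switchings in finite time were used for computation in /9/, in systems with many regions; see also /10/ for more general discontinuous equations with unique solutions. The algorithmic complexity of discrete-time systems with one hyperplane, over an unbounded horizon, was studied in /11/.

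Several devices below are borrowed: storing a tape in the digits of a real number /7,12/, speeding up a computation by shrinking its scale /9/, and keeping a record to make it reversible /13/. We also use Brunovský's canonical form and Carleman's linearization by monomials. The main difficulty lies in Sects. 5 and 6. A polynomial vanishing at the desired switching points vanishes on their whole algebraic closure, and this closure must meet the trajectories nowhere else.

**4. A reversible program.** Vectors in $R^d$ are measured in the maximum norm. Take registers $m\in R$, $r,z\in R^d$ and an outside vector $y\in Y=[-4,4]^d$. There are $q=4d+5$ *instructions*, numbered $0,\dots,q-1$:

- *up* and *idle*, which leave the registers unchanged;
- *load*: $r\to r+y$;
- $m\to2^{\pm1}m$, $\ m\to(1+r_i)^{\pm1}m$, $\ z_i\to z_i\pm m$, for $i=1,\dots,d$.

Put $I_a=[a/q,(2a+1)/(2q)]$. These intervals are strictly separated by the points $\theta_j=(4j-1)/(4q)$, $j=1,\dots,q-1$. A *word* is a vector $X=(a,\omega,\rho,m,r,z)$ with

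$$a\in\{0,\dots,q-1\},\quad \omega\in\bigcup_{j=0}^{q-1} I_j,\quad \rho\in I_a,\quad 0\le m\le1,\quad r\in[0,1]^d,\quad |z|\le2$$

Given $y$, the *step* $X\to\tilde X$ is defined as follows. The number $\tilde a$ is determined by $\omega\in I_{\tilde a}$, instruction $\tilde a$ is applied to the registers, and

$$\tilde\omega=2q\omega-2\tilde a,\qquad \tilde\rho=(2\tilde a+\rho)/(2q)$$

Thus $\omega=\sum_{i\ge1}2a_i(2q)^{-i}$ executes the program $a_1,a_2,\dots$, while $\rho$ records the past instructions.

A *run* is a sequence $(X_i,y_i)_{i\ge0}$ of words and vectors of $Y$ in which $X_{i+1}$ results from $X_i$ with $y=y_i$. The runs form a compact shift-invariant set in the product topology. From now on a step means a step of some run. A *rational* function is one with rational coefficients whose denominator does not vanish on the data of any step.

We have

$$\tilde a=\frac12\sum_j\Big(1+\frac{\omega-\theta_j}{|\omega-\theta_j|}\Big),\qquad a=\frac12\sum_j\Big(1+\frac{\rho-\theta_j}{|\rho-\theta_j|}\Big)$$

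Every instruction has a rational inverse. Interpolation in the instruction number therefore gives two properties.

(F) The numbers $|\rho-\theta_j|$ are polynomials in $X$. The word $\tilde X$ is rational in $X$, $y$ and the numbers $|\omega-\theta_j|$.

(B) The numbers $\rho$ and $|\omega-\theta_j|$ are polynomials in $\tilde X$. The word $X$ is rational in $\tilde X$, $y$ and the numbers $|\rho-\theta_j|$.

Let $\Xi\subset R^\nu$, $\nu=4d+12$, be the space of vectors made of two blocks of length $2d+5$ followed by two zeros. The *code* $\xi(X)\in\Xi$ has $(1,X)$ in the first block if $a$ is *up*, and in the second block otherwise. The remaining block is zero. Then $X$ is linear in $\xi$, and $\xi$ is polynomial in $X$. With a step we associate $\xi=\xi(X)$, $\tilde\xi=\xi(\tilde X)$ and

$$\psi=\big(y;\ (-|\omega-\theta_j|)_j;\ (|\rho-\theta_j|)_j\big)\in R^\sigma,\qquad\sigma=d+2q-2 \tag{4.1}$$

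**5. Writing the steps into switching times.** Put $k=2\nu+\sigma$. Fix a multiple $n$ of $\nu$ with $n\ge2k+8$, and set $M=2n+\sigma$. Note that $n$ is even. In the variables $v\in R$, $w\in R^n$, $y\in R^d$ consider two fields

$$\begin{aligned}f^-:&\quad \dot v=-1,&&\dot w=Sw+ve_1,&&\dot y=0\\ f^+:&\quad \dot v=1,&&\dot w=0,&&\dot y=\gamma G(w)\end{aligned} \tag{5.1}$$

Here $e_i$ are the coordinate vectors, $Se_i=e_{i+1}$, $Se_n=0$, and $\gamma>0$ is a constant. The polynomial $G$ is chosen in Sect. 6. Arcs of $f^+$ are called *rises* and arcs of $f^-$ *falls*.

Give $v,w_i,y$ the weights $1,i+1,0$; homogeneity always refers to these weights. Put

$$D_\mu=\operatorname{diag}(\mu^2,\dots,\mu^{n+1}),\qquad E=\operatorname{diag}(2,\dots,n+1)$$

The dilation $(t,v,w)\to(ht,hv,D_hw)$, $h>0$, preserves the equations for $v,w$.

A fall of unit duration takes $(v,w)$ to $(v-1,\ w+\Lambda w+vb+b^0)$, where $\Lambda=e^S-I$, $b_i=1/i!$ and $b^0_i=-1/(i+1)!$. The vectors $b,\Lambda b,\dots,\Lambda^{n-1}b$ form a triangular basis. Choose $w^*\in\mathbb Q^n$ with $\Lambda w^*+b/2+b^0=0$. For a numerical sequence $\beta$, with $\Delta$ the forward difference, put

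$$v^l=\tfrac12+(\Delta^n\beta)_l,\qquad w^l=w^*+\sum_{i=0}^{n-1}(\Delta^{n-1-i}\beta)_l\,\Lambda^ib\equiv w^*+\Gamma(\beta_l,\dots,\beta_{l+n-1})' \tag{5.2}$$

The matrix $\Gamma$ is invertible and maps the arithmetic progressions onto the plane $\mathcal E$ spanned by $e_{n-1},e_n$. Since $\Lambda^n=0$, a unit fall takes $(v^l,w^l)$ to $(v^l-1,w^{l+1})$.

When $0<v^l<1$, we thus obtain a motion in which unit falls alternate with rises. Rise $l$ takes place at the *knot* $w^l$, from the *bottom* $v^{l-1}-1$ to the *top* $v^l$. We write $w(\tau)$ for the curve traced by $w$, where $\tau$ is the time spent in falls, so that $w(l)=w^l$.

Let $\Pi\xi\in R^n$ be the vector $\xi$ repeated $n/\nu$ times. We shall use strings

$$(\zeta_0,\dots,\zeta_{M+n-1})=(\Pi\xi,\ \psi,\ \Pi\tilde\xi,\ \Pi_\varepsilon\tilde\xi) \tag{5.3}$$

where $\Pi_0=\Pi$, and the linear map $\Pi_\varepsilon$ is defined below for $\varepsilon>0$. *Window* $l$ is $(\zeta_l,\dots,\zeta_{l+n-1})$. For $0\le l<M$, let $L_l$ be the image under $\Gamma$ of the space of windows $l$ obtained when $\xi,\tilde\xi\in\Xi$ and $\psi\in R^\sigma$ vary independently. Write $\bar L_l$ for $L_l$ at $\varepsilon=0$. Then $\dim\bar L_l\le k$. Each window has two identically zero entries at $\varepsilon=0$, so $\bar L_l\cap\mathcal E=\{0\}$. The superscript $\mathbb C$ will denote complexification.

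**Lemma 1.** *There is an $M$-periodic sequence $\bar\beta$ of rational numbers with $|\Delta^n\bar\beta|<1/8$ whose curve $\bar w(\tau)$ has the following properties for all $\tau$ and $0\le l<M$:*

*a) $(\bar w_{n-1}(\tau),\bar w_n(\tau))\ne0$;*

*b) if $\mu\in\mathbb C$ and $D_\mu\bar w(\tau)-\bar w^l\in\bar L_l^{\mathbb C}$, then $\mu=1$ and $\tau\equiv l \pmod M$;*

*c) $S\bar w^l$ and $E\bar w^l$ are linearly independent modulo $\bar L_l+Re_1$.*

*Proof.* We regard $\bar\beta$ as a point of $R^M$. The union of a semialgebraic $j$-parameter family of sets of codimension greater than $j$ is nowhere dense /14/. We show that each condition fails only on such a union.

Let $|\tau-l|\le M/2$. The curve between $l$ and $\tau$ depends on at most $\lceil M/2\rceil+n\le M$ consecutive terms of $\bar\beta$. Add to these terms a polynomial sequence of degree less than $n$. By (5.2), this changes $\bar w^l$ by an arbitrary vector $\delta w$ and changes $\bar w(\tau)$ by $e^{(\tau-l)S}\delta w$.

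Hence, for fixed $\tau$, condition a) fails in codimension 2.

For b), consider the triangular matrix $D_\mu e^{(\tau-l)S}-I$. If $\mu\ne1$, no two consecutive diagonal entries vanish, so its rank is at least $n/2$. If $\mu=1$ and $\tau\ne l$, its rank is $n-1$. Thus, for fixed $(\mu,\tau)\ne(1,l)$, the inclusion in b) holds in real codimension at least $n/2-k\ge4$. There are only three real parameters.

For c), every nonzero combination of $S$ and $E$ has rank at least $n-1$. A fixed linear dependence therefore has codimension at least $n-k-2\ge2$, and the dependences form a one-parameter family.

The good sequences contain an open dense set, and hence contain arbitrarily small rational points. ∎

Fix $\bar\beta$ and put $\kappa=1+\varepsilon^2$. Let $\lambda(X)=\kappa$ if $a$ is *up*, and $\lambda(X)=1/\kappa$ otherwise. Split $\xi\in\Xi$ as $\xi^++\xi^-$ according to its first and second blocks, and let $\iota^\pm$ be the first entries of these blocks. Define

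$$\Pi_\varepsilon\xi=\Gamma^{-1}\sum_\pm\Big[D_{\kappa^{\pm1}}\Gamma\Pi\xi^\pm+\varepsilon^{-1}\iota^\pm(D_{\kappa^{\pm1}}-I)\bar w^0\Big]$$

Then $\Pi_\varepsilon\to\Pi$ as $\varepsilon\to0$. Only the windows with $l>n+\sigma$ depend on $\varepsilon$, and for small $\varepsilon$ they are injective linear functions of $\tilde\xi$. Consequently $L_l\to\bar L_l$ with constant dimension.

The *cycle* of a step is the motion (5.2), $0\le\tau\le M$, for $\beta=\bar\beta+\varepsilon\zeta$, with $\zeta$ given by (4.1) and (5.3). For $l<M$ its knot $w^l$ lies in $\mathcal A_l=\bar w^l+L_l$. With $\lambda=\lambda(\tilde X)$, we have

$$w^0=\bar w^0+\varepsilon\Gamma\Pi\xi,\qquad w^M=D_\lambda(\bar w^0+\varepsilon\Gamma\Pi\tilde\xi) \tag{5.4}$$

So the cycle is continued by the cycle of the next step, dilated by $\lambda$. In the units of that next cycle, the bottom of its rise 0 is $(v^{M-1}-1)/\lambda$. This is a polynomial in $\tilde\xi$. We use the same polynomial to define the bottom of rise 0 in the first step of a run.

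**Lemma 2.** *For a sufficiently small rational $\varepsilon>0$, the cycles of all steps have the following properties for $0\le l<M$.*

*a) The tops lie in $(1/4,3/4)$ and the bottoms are negative. Also $(w_{n-1}(\tau),w_n(\tau))\ne0$ and $L_l\cap\mathcal E=\{0\}$.*

*b) If $D_\mu w(\tau)\in\mathcal A_l^{\mathbb C}$, then $(\mu,\tau)=(1,l)$, or else $l=0$ and $(\mu,\tau)=(1/\lambda,M)$.*

*c) There are linear forms $\ell_1,\ell_2$ over $\mathbb Q$, vanishing on $L_l$, such that on every rise $l$*

$$\ell_1(Sw+ve_1)\,\ell_2(Ew)-\ell_2(Sw+ve_1)\,\ell_1(Ew)>0$$

*d) The top and the bottom of rise $l$ are each given by one formula, the same for all steps, of one of the types*

$$\text{top:}\quad F,\quad F+\varepsilon y_i,\quad F-|F_1|;\qquad\qquad\text{bottom:}\quad F,\quad F+\varepsilon y_i,\quad F+|F_1|$$

*Here $F,F_1$ denote rational functions of $w^l$, and $F_1$ does not vanish at these knots. A coordinate $y_i$ of $y$ enters at most one of the two formulas, and enters neither if $l=M-1$.*

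*Proof.* As $\varepsilon\to0$, the cycles tend uniformly to the periodic motion. This gives a).

For c), Lemma 1c) provides forms that vanish on $\bar L_l+Re_1$ and are dual to $S\bar w^l,E\bar w^l$. Compose them with the orthogonal projection onto $L_l^\perp$. The expression in c) then tends uniformly to 1.

Suppose b) fails along a sequence $\varepsilon\to0$. If $|\mu|\to\infty$, then by Lemma 1a) the vectors $D_\mu w(\tau)$ tend to infinity and their directions accumulate in $\mathcal E^{\mathbb C}$. They also accumulate in $\bar L_l^{\mathbb C}$, which is impossible. By Lemma 1b) we may therefore assume that $(\mu,\tau)\to(1,l)$, or that $l=0$ and $(\mu,\tau)\to(1,M)$.

In the first case $L_l^{\mathbb C}$ contains

$$D_\mu w(\tau)-w^l=(\mu-1)(E\bar w^l+o(1))+(\tau-l)(S\bar w^l+O(1)e_1+o(1))$$

Divide by $|\mu-1|+|\tau-l|$ and pass to a convergent subsequence. The limit contradicts Lemma 1c). In the second case subtract $D_{1/\lambda}w^M\in\mathcal A_0$ and argue in the same way with $\mu-1/\lambda$ and $\tau-M$.

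It remains to prove d). Window $l$ is an affine function of $w^l$. Since $n$ is even, (5.2) shows that the top equals $\varepsilon\zeta_{l+n}$, and for $l\ge1$ the bottom equals $\varepsilon\zeta_{l-1}$, up to affine functions of this window. The bottom for $l=0$ was treated after (5.4).

If $\zeta_{l+n}$ belongs to $\psi$ or to the first copy of $\tilde\xi$, the window contains a copy of $\xi$ and the earlier entries of $\psi$. By (F), $\zeta_{l+n}$ is then a coordinate of $y$, or $-|\omega-\theta_j|$, or a rational function of the window. Later entries are linear in the window.

If $\zeta_{l-1}$ belongs to the last copy of $\xi$ or to $\psi$, the window contains the later entries of $\psi$ and a copy of $\tilde\xi$. By (B), $\zeta_{l-1}$ is then a coordinate of $y$, or $|\rho-\theta_j|$, or a rational function of the window. In all other cases it is linear in the window.

Whenever (F) or (B) needs $y$, it is read from the window. Thus $y$ appears explicitly only in the tops with $0\le l<d$ and in the bottoms with $n<l\le n+d$. ∎

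From now on $\varepsilon$ is fixed.

**6. The switching polynomial.** We must recognize the number and the scale of a knot by polynomials. Put $\mathcal C_l=\{D_hw:\ w\in\mathcal A_l,\ h>0\}$, and let $V_l$ be the compact set of the knots $w^l$ of all cycles.

**Lemma 3.** *There are homogeneous polynomials $Q_l,\chi_l,\pi_l\in\mathbb Q[w]$ with the following properties.*

*a) $Q_l\ge0$. It vanishes with its gradient on $\mathcal C_l$, and it is positive at each point $w(\tau)$ of a cycle with $\tau\not\equiv l\pmod M$.*

*b) $\chi_l$ and $\pi_l$ are positive on $V_l$, the weight of $\chi_l$ exceeds that of $\pi_l$ by one, and $\chi_l=h\pi_l$ at the points $D_hw$, $w\in\mathcal A_l$.*

*Proof.* Let $w^\circ$ be a point of a cycle. Let $\mathcal O$ be the local ring of quotients of polynomials over $\mathbb Q$ whose denominators do not vanish at $w^\circ$. Let $\mathcal M$ be the quotient of $\mathcal O[\mu]$ by the ideal generated by all $\ell(D_\mu w)$, where $\ell$ is an affine function over $\mathbb Q$ vanishing on $\mathcal A_l$.

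Since $L_l\cap\mathcal E=\{0\}$, the coefficients of $w_{n-1},w_n$ in $\ell$ can be prescribed at will. By Lemma 2a), one of the generators therefore has a leading coefficient in $\mu$ that is invertible in $\mathcal O$. So $\mathcal M$ is a finitely generated $\mathcal O$-module. By Nakayama's lemma /15/, it is generated by any elements whose images span its quotient by the maximal ideal of $\mathcal O$. That quotient is obtained by substituting $w=w^\circ$.

If $w^\circ=w(\tau)$ with $\tau\not\equiv l$, the polynomials $\ell(D_\mu w^\circ)$ have no common complex root, by Lemma 2b). Hence $\mathcal M=0$. Clearing denominators, we obtain a polynomial that vanishes on $\mathcal C_l$ but not at $w^\circ$. The ideal of $\mathcal C_l$ in $\mathbb Q[w]$ has finitely many homogeneous generators. Take for $Q_l$ a sum of even powers of them, with exponents that equalize the weights. This proves a).

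If $w^\circ\in V_l$, the only common root is $\mu=1$. It is simple, because $Ew^\circ\notin L_l$ by Lemma 2c). Hence $\mathcal M=\mathcal O\cdot1$. Expressing $\mu$ in this way and clearing denominators, we obtain polynomials $\chi,\pi$ with $\chi(w^\circ)\ne0$ and $\chi=h\pi$ at all points $D_hw$, $w\in\mathcal A_l$. By comparing powers of $h$ we may take them homogeneous, with weights differing by one.

Finitely many such pairs $\chi^{(j)},\pi^{(j)}$ serve for all of $V_l$. Put

$$\chi_l=\sum_j(\chi^{(j)})^{2n_j},\qquad \pi_l=\sum_j(\chi^{(j)})^{2n_j-1}\pi^{(j)}$$

with $n_j$ equalizing the weights. This proves b). ∎

**Lemma 4.** *There are homogeneous polynomials $g(v,w,y)$ and $G(w)$ with integer coefficients, of weights $N_0$ and $N_1-1$, with $g$ affine in $y$, and there is a positive continuous function $\Theta$ on the compact set of words $\tilde X$, such that the following holds. Let $h_0>0$, and let a run satisfy*

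$$h_i=\lambda(X_i)h_{i-1},\qquad y_i=y_{i-1}+\gamma h_i^{N_1}\Theta(X_i)\,z(X_i),\qquad i\ge1 \tag{6.1}$$

*Then the cycles of the steps $X_{i-1}\to X_i$, dilated by $h_{i-1}$, form a motion of (5.1) in which $y$ passes from $y_{i-1}$ to $y_i$ during the $i$-th cycle. Along this motion $g>0$ inside the rises and $g<0$ inside the falls. At each junction the derivatives of $g$ along $f^-$ and $f^+$ are nonzero and of one sign.*

*Proof.* For a fixed $l$ put

$$\eta=\pi_l/\chi_l,\qquad \hat v=\eta v,\qquad \hat w=D_\eta w$$

The functions $\hat v,\hat w$ have weight zero. On a dilated rise $l$ they return the undilated coordinates.

The register $z(\tilde X)$ is an affine function $\mathbf z(w^{M-1})$ of the knot $w^{M-1}$. With $\hat w$ formed for $l=M-1$, put

$$G=\chi_{M-1}^{\,n+1}\,\mathbf z(\hat w)\prod_{j\ne M-1}Q_j$$

and multiply by a positive integer to make the coefficients integers. This is a homogeneous polynomial that vanishes on all rises except rise $M-1$. On that rise it is constant and is a positive multiple of $z(\tilde X)$. Both the multiple and the length of the undilated rise are continuous functions of $\tilde X$. The increment of $y$ therefore has the form (6.1), which defines $\Theta$.

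According to the three types in Lemma 2d), with $F,F_1$ evaluated at $\hat w$, define

$$\begin{aligned}\text{for the bottom:}\quad&\Phi_l=\hat v-F,&&\hat v-F-\varepsilon y_i,&&(\hat v-F)^2-F_1^2\\ \text{for the top:}\quad&\Psi_l=F-\hat v,&&F+\varepsilon y_i-\hat v,&&(F-\hat v)^2-F_1^2\end{aligned}$$

Here, as in Lemma 2d), $y_i$ is a coordinate of $y$. On rise $l$ the function $\Phi_l$ has a simple zero at the bottom and is positive above it. The function $\Psi_l$ has a simple zero at the top and is positive below it. The signs in (4.1) were chosen so that the second root of each quadratic lies outside the rise.

Next put

$$T_l=\ell_1(\hat w-\bar w^l)\,\ell_2(E\hat w)-\ell_2(\hat w-\bar w^l)\,\ell_1(E\hat w)$$

This function vanishes on rise $l$. At points of an undilated rise $l$, the derivative of $\hat w$ along $f^-$ is $Sw+ve_1+\dot\eta Ew$. In the derivative of $T_l$ the terms with $\dot\eta$ cancel, so this derivative is positive by Lemma 2c). Let

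$$Z_l=(\Phi_l+CT_l)(\Psi_l-CT_l)$$

Then $Z_l$ is positive inside rise $l$ and zero at its ends. By compactness, for large rational $C$ its derivatives along both fields are positive at the bottom and negative at the top. The equation for $y$ plays no part here, since either $G=0$ on the rise or $Z_l$ does not contain $y$.

The function $Z_l$ has weight zero and is affine in $y$. Its denominator depends only on $w$ and does not vanish on $V_l$. Multiply $Z_l$ by the square of a homogeneous denominator, by $\prod_{j\ne l}Q_j$, and by powers of $\chi_l$ and $\pi_l$. Call the resulting polynomial $g_l$. All these factors are positive on $V_l$. The weights of $\chi_l$ and $\pi_l$ are consecutive integers, so we can give all the $g_l$ one weight $N_0$, equal to the weight of some power $Q$ of $\prod_jQ_j$. Put

$$g=\sum_lg_l-C_1Q$$

On rise $l$ all terms except $g_l$ vanish together with their gradients. This gives the assertions about rises and junctions, for any $C_1$.

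Along a fall, $\sum g_l$ vanishes at both ends, with negative derivative at the start and positive derivative at the end. The undilated falls, with their values of $y$, form a compact family. Hence there is a $\delta>0$ such that $\sum g_l<0$ at the interior points within time $\delta$ of either end. On the remaining parts $Q$ has a positive lower bound, by Lemma 3a). Since $Q\ge0$, a large rational $C_1$ makes $g$ negative inside every fall.

Homogeneity extends these conclusions to all scales. Finally, multiply $g$ by a positive integer to clear the denominators of its coefficients. ∎

**7. Proof of Theorem 1.** We first assume $\|\varphi\|\le1$, where $\|\cdot\|$ is the maximum over the cube.

*Choice of the program.* Take $\gamma=h_0=1$, $y_0=s$ and $X_0=(0,\omega,0,1,0,0)$. All programs considered begin with *load*, never use it again, and keep the registers within the bounds of Sect. 4 for all $s$. Then $r=s$ after the first step, and the words do not depend on $y_1,y_2,\dots$. So (6.1) defines continuous functions $y_i(s)$ and scales $h_i$ that are independent of $s$. We seek a program for which

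$$y_i(s)\in Y,\qquad y_i(s)\to\varphi(s),\qquad \sum h_i<\infty \tag{7.1}$$

We first describe how to change the register $z$. Starting from $m=1$, we can add to any coordinate of $z$ a term $\pm2^{-j}\prod_i(1+s_i)^{j_i}$ of norm at most 1, with nonnegative integer exponents. To do this, halve $m$, multiply, add, and undo the changes of $m$.

By Weierstrass's theorem, finite sums $P$ of terms of this form (of any norm) are dense among the continuous maps of the cube into $R^d$. To add $P$, add $2^{-J}P$ a total of $2^J$ times. For large $J$ the register $z$ then stays within $1/2$ of the segment joining its initial and final values. Hence a register with $\|z\|\le3/2$ can be brought arbitrarily close to any continuous map of norm at most 1, within the bounds of Sect. 4 and without using *up*.

Let $0<\Theta_0\le\Theta\le\Theta_1$, and put

$$\Theta^*=\Theta_1\sum_{i=-\infty}^\infty\kappa^{-N_1|i|},\qquad \alpha=\frac{\Theta_0}{2\Theta^*}\le\frac12,\qquad \delta_j=2(1-\alpha)^j$$

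Let $H_j$ be the integer power of $\kappa$ for which $\delta_j\le\Theta^*H_j^{N_1}<\kappa^{N_1}\delta_j$.

For a finite program $P_j$, let $\varphi^j$ be the limit of $y_i$ when $P_j$ is followed by *idle* forever. This limit is uniform, so $\varphi^j$ is continuous. We construct successive extensions $P_j$ that end with $m=1$ and $\|z\|\le3/2$, and satisfy $\|\varphi-\varphi^j\|\le\delta_j$. For $P_0$ take the single instruction *load*, so that $\varphi^0(s)=s$. The program $P_{j+1}$ is obtained from $P_j$ in three stages.

1) Append so many instructions *idle* that the scale $h$ reached satisfies $h<H_j$ and $2\Theta^*h^{N_1}\le\alpha\delta_j/3$, and that $y$ at this moment is within $\alpha\delta_j/3$ of $\varphi^j$ however the program is continued. This is possible for two reasons. The terms of (6.1) decay geometrically during idling. Also, remote instructions affect any fixed word only by a uniformly small change of $\omega$, and $\Theta$ is uniformly continuous.

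2) Change $z$ so that $\|\Theta^*H_j^{N_1}z-(\varphi-\varphi^j)\|\le\alpha\delta_j/3$. Then $\|z\|\le3/2$. The scale keeps decreasing, so $y$ moves by at most $\alpha\delta_j/3$ during this stage.

3) Append *up* until the scale equals $H_j$.

During stage 3) and the idling after it, $z$ is constant. The accumulated increment of $y$ is therefore $\vartheta\,\Theta^*H_j^{N_1}z$, where the scalar $\vartheta$ lies in $[0,1]$ and is at least $2\alpha$ once the scale $H_j$ has been reached. Put $\vartheta=0$ during stage 2). From the end of stage 1) through this idling we then have

$$|\varphi-y-(1-\vartheta)(\varphi-\varphi^j)|\le\alpha\delta_j \tag{7.2}$$

In particular $\|\varphi-\varphi^{j+1}\|\le(1-2\alpha)\delta_j+\alpha\delta_j=\delta_{j+1}$, which completes the induction.

Let $\omega$ encode the resulting infinite program. Until the first stage 2) we have $y=s$. Afterwards (7.2) gives $|\varphi-y|\le3\delta_j/2\le3$. Thus $y_i\in Y$ and $y_i\to\varphi$. The scales between the peaks $H_j$ and $H_{j+1}$ sum to at most $(H_j+H_{j+1})/(1-1/\kappa)$, and the $H_j$ are bounded by a decreasing geometric progression. This proves (7.1).

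*The final instant.* Start the motion of Lemma 4 at $v=0$, $w=D_{h_0}w^0$, $y=s$. This point lies inside the first rise, and $w^0$ does not depend on $s$. By (7.1), $(v,w,y)\to(0,0,\varphi(s))$.

The falls last $M\sum_{i\ge0}h_i$ in total. The rises last equally long, because $v$ starts and ends at zero. So the duration $T=2M\sum h_i$ is the same for all $s$. Now replace $h_0$ by $1/T$ and $\gamma$ by $T^{N_1}$. The sequence $y_i$ in (6.1) is unchanged, and the duration becomes 1.

*Linearization.* Let $x$ be the vector whose coordinates are:

- the monomials in $(v,w)$ of weight at most $N_0$, including 1;
- their products with each coordinate of $y$;
- the products of $\gamma$ with the monomials in $(v,w)$ of weight at most $N_0+N_1$.

List the coordinates of $y$ first. Differentiation along $f^\pm$ either lowers the weight or replaces a coordinate of $y$ by the corresponding coordinate of $\gamma G$. Hence $\dot x=A^\pm x$ with nilpotent integer matrices. Also $g=c'x$ for an integer vector $c$. None of $A^\pm,c$ depends on $\varphi$.

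The motion constructed gives a solution of (1.1) with $B=0$. Its initial state $x^0(s)$ is affine and injective in $s$. At $t=1$ all coordinates vanish except $y=\varphi(s)$, $1$ and $\gamma$. This is assertion 3), and assertion 2) follows from Lemma 4.

Off the hyperplane, solutions are locally unique. Near a transversal crossing, $c'x$ is strictly monotone along every solution of (1.2), so the continuation is unique there too. By induction over the crossings, any solution from $x^0(s)$ coincides with ours on $[0,1)$, and by continuity at $t=1$. This is assertion 1).

For $\|\varphi\|>1$, apply the result to $\varphi/\|\varphi\|$ and multiply the solutions by $\|\varphi\|$. Theorem 1 is proved. ∎

**8. Attainability and optimal control.** *Proof of Theorem 2.* Each of 3) and 4) implies 2).

Assume 2). In the weak topology of $L_2$, the pairs $(x(0),u(\cdot))$ form a compact convex metrizable set, which is a Peano continuum. The solutions are uniformly bounded and uniformly Lipschitz. Along a convergent sequence of pairs we may therefore assume that the solutions converge uniformly and that the functions $\alpha$ in (1.2) converge weakly. The limit satisfies (1.2), with $\alpha=1$ where $c'x>0$ and $\alpha=0$ where $c'x<0$. By determinacy, $x(1)$ depends continuously on the pair. The Hahn–Mazurkiewicz theorem now gives 1).

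Assume 1). Choose $\varphi$ depending only on $s_1$ and having image $K$. Take for $\Omega$ the image under $x^0$ of an edge of the cube parallel to the first axis. Theorem 1 gives 3).

Write this segment as $x^*+[-1,1]x^{**}$. Its solutions stay in $c'x>0$ for $0\le t\le h_0/4$. Take a continuous $\varrho(t)\ge0$ supported in that interval and having integral 1, and put $B(t)=\varrho(t)e^{tA^+}x^{**}$. On that interval the solution from $x^*$ with $|u|\le1$ is

$$x(t)=e^{tA^+}\Big(x^*+x^{**}\int_0^t\varrho u\,dt\Big)$$

Afterwards it follows one of the solutions starting on the segment, and constant controls already yield all of these. This gives 4). ∎

**Corollary.** *For any continuous functions $\varphi_1,\dots,\varphi_d$ on the cube, consider the problem*

$$\varphi_1(s)\to\min;\qquad \varphi_j(s)\le0,\ \ 1<j\le d_1;\qquad \varphi_j(s)=0,\ \ d_1<j\le d$$

*It has the same admissible points $s$ and the same cost as the problem*

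$$x_1(1)\to\min;\qquad x_j(1)\le0,\ \ 1<j\le d_1;\qquad x_j(1)=0,\ \ d_1<j\le d$$

*for the system of Theorem 1 with $x(0)=x^0(s)$.*

This is immediate from assertion 3) of Theorem 1. The second problem has the form of Problem C of /1/, with all data linear. The conditions of /1/ concern trajectories with a single contact and are obtained from a smooth auxiliary problem. Once the crossings may accumulate at one instant, this class contains every continuous programming problem on a cube.

**Example.** For $d=2$, one pair of matrices takes suitable segments in unit time onto a circle, a Sierpiński carpet and an arc of positive area.

For $d=1$, let $\varphi(s)$ be the distance from $s$ to a nonempty closed set $\mathcal F\subset[0,1]$. The optimal initial states in the problem $x_1(1)\to\min$ then form an affine copy of $\mathcal F$. If $\varphi$ is instead nowhere differentiable, the linear cost has no derivative with respect to $s$ at any point, although every trajectory is unique and crosses the hyperplane transversally for $t<1$.

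**REFERENCES**

1. ASHCHEPKOV L.T., Optimal control of a system with intermediate conditions. PMM, Vol.45, No.2, 1981.
2. FILIPPOV A.F., Differential equations with a discontinuous right-hand side. Mat. Sb., Vol.51(93), No.1, 1960.
3. NADLER S.B., Continuum Theory: An Introduction. New York, Marcel Dekker, 1992.
4. ŁOJASIEWICZ S. Jr. and SUSSMANN H.J., Some examples of reachable sets and optimal cost functions that fail to be subanalytic. SIAM J. Control Optim., Vol.23, No.4, 1985.
5. PUGH C. and WU C., Jordan curves and funnel sections. arXiv:1102.2644.
6. RUBEL L.A., A universal differential equation. Bull. Amer. Math. Soc., Vol.4, No.3, 1981.
7. BOURNEZ O. and POULY A., A universal ordinary differential equation. Logical Methods Comput. Sci., Vol.16, No.1, 2020. arXiv:1702.08328.
8. BOURNEZ O., CAMPAGNOLO M.L., GRAÇA D.S. and HAINRY E., Polynomial differential equations compute all real computable functions on computable compact intervals. J. Complexity, Vol.23, No.3, 2007.
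9. ASARIN E. and MALER O., Achilles and the tortoise climbing up the arithmetical hierarchy. J. Comput. System Sci., Vol.57, No.3, 1998.
10. BOURNEZ O. and GOZZI R., Solving discontinuous initial value problems with unique solutions is equivalent to computing over the transfinite. Proc. STACS, 2024.
11. BLONDEL V.D. and TSITSIKLIS J.N., Complexity of stability and controllability of elementary hybrid systems. Automatica, Vol.35, No.3, 1999.
12. MOORE C., Unpredictability and undecidability in dynamical systems. Phys. Rev. Lett., Vol.64, No.20, 1990.
13. BENNETT C.H., Logical reversibility of computation. IBM J. Res. Develop., Vol.17, No.6, 1973.
14. BOCHNAK J., COSTE M. and ROY M.-F., Real Algebraic Geometry. Berlin, Springer-Verlag, 1998.
15. ATIYAH M.F. and MACDONALD I.G., Introduction to Commutative Algebra. Reading, MA, Addison-Wesley, 1969.
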